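\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\sd}{\mathsf d}
\newcommand{\dt}{\partial_t}
\newcommand{\dx}{\partial_x}
\newcommand{\dxx}{\partial_{xx}}
\newcommand{\half}{\tfrac12}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\norm}[1]{\lVert #1\rVert}

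\begin{document}

\title{Smooth Calibration of Local-Stochastic Volatility Models\\ to the Whole Volatility Surface by Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the optimal transport calibration of a stochastic volatility model when the law of the asset is prescribed at every maturity. The finitely many multipliers of the usual method are then replaced by a function of time and spot, similar to the pressure of an incompressible fluid. For barrier costs on a band of variances and smooth bounded data, we prove that this function exists and is smooth, and that the unique optimal model is a diffusion with smooth coefficients. The result holds for any horizon and any number of volatility factors, which may be correlated with the asset, and the market need not be close to the reference model. The models calibrated to finitely many options converge to this diffusion as the quotes become dense.
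\end{abstract}

\section{Introduction}

The Local Volatility model of Dupire (1994) reproduces the prices of all European options, while stochastic volatility models give a better account of how these prices move. Local-Stochastic Volatility (LSV) models are meant to do both. In their usual form, the stochastic volatility is multiplied by a leverage function, and calibration leads to a singular McKean--Vlasov equation (Guyon and Henry-Labord\`ere, 2012). Special cases were solved by Abergel and Tachet (2010), Jourdain and Zhou (2020) and Lacker et al.\ (2020). Recently, Mustapha (2026) constructed strong solutions for a bounded variance independent of the noise of the asset and an initial law with a density. He proved uniqueness when the ratio of the extreme variances is at most $e^\pi$.

Guo et al.\ (2022) proposed a variational alternative, in the line of Avellaneda et al.\ (1997) and Tan and Touzi (2013). They keep the dynamics of the volatility factor and its covariation with the asset, and choose the spot variance that minimises a convex cost subject to finitely many option prices. They obtained a minimiser and a dual problem involving a Hamilton--Jacobi--Bellman (HJB) equation. Chassagneux et al.\ (2026) have since proved dual attainment, uniqueness and stability for costs that keep the characteristics bounded and uniformly elliptic.

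These results concern a fixed finite list of options, each of which enters the HJB equation as a kinked payoff multiplied by a Dirac mass in time. They do not tell us which model the method approximates as the quotes fill the surface. Without a volatility factor, it is Dupire's model. With a factor, compactness only gives a measurable diffusion coefficient. It does not show that the corresponding stochastic differential equation is well posed, that a multiplier exists, or that the variance stays away from its imposed bounds.

A marginal constraint at every time is familiar from the least action principle for incompressible fluids, where the multiplier is the pressure. Its existence and some weak regularity were proved by Brenier (1999) and Ambrosio and Figalli (2008), and Baradat (2020) constructed it in the entropic version of that problem. There the control is a velocity or a drift. Here it is the diffusion coefficient, so the optimality system is fully non-linear, like the mean field games of Chowdhury et al.\ (2021), and it is coupled through a pointwise constraint.

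In this paper, we show that the calibration problem for the whole surface has a unique solution and that its optimality system has a $C^\infty$ solution (Theorem~\ref{thm:main}). The initial state is deterministic, the number of factors is arbitrary, and neither the horizon nor the distance from the market to the reference model is assumed to be small. We also show that this solution is the limit of the models calibrated to finitely many options (Theorem~\ref{thm:limit}). We are not aware of an earlier existence or regularity result for the multiplier of this problem.

The proof uses the fact that the multiplier does not depend on the factor. Differences of the value function in the factor variable therefore satisfy estimates that do not involve the multiplier, and the relevant parabolic dimension is three, whatever the number of factors. Comparing the solution with its translates in time gives more than three quarters of a time derivative in a weighted $L^2$ space, which is enough in that dimension. This comparison is inspired by regularity via duality (Brenier, 1999; Santambrogio, 2018) and by the monotonicity identity of Lasry and Lions (2007). On small scales the optimal variance is then close to a function of the spot alone. We treat such coefficients as in the theory of laminates (Dong, 2012), and use the calibration constraint to remove the remaining oscillation in the spot. The last step uses the linearisation method of Bony (1981).

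The result has some limitations. The variance is confined to a fixed band and the coefficients are bounded, so the Heston example of Guo et al.\ (2022) is covered only after a truncation and a change of cost. Smoothness is proved for $0<t<T$, and no rate of convergence is given. Finally, the optimal variance need not be a leverage function times the reference variance, so we make no claim about the McKean--Vlasov equation.

Section 2 fixes the setting. Section 3 states and proves the main results, and Section 4 applies them to a Heston-like model. Auxiliary estimates are proved in the Appendix.

\section{Preliminaries}

Let $Z=(X,Y)$ be the canonical process on $C([0,T],\R\times\R^d)$, and write $z=(x,y)$. Here $X$ is the logarithm of the forward price and $Y$ is the volatility factor. Denote by $\cP$ the set of laws under which $Z_0=0$ and $Z$ is a semi-martingale with drift and diffusion matrix
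\[
\begin{pmatrix}-\beta_t/2\\ b(Y_t)\end{pmatrix},\qquad
\begin{pmatrix}\beta_t& c(Y_t)^\intercal\\ c(Y_t)& I_d\end{pmatrix},
\]
for some progressively measurable process $\beta$ with values in the \emph{band} $[\beta_-,\beta_+]$. The law of $Y$ is the same under every $\bP\in\cP$. The market is described by a local variance $\sigma^2(t,x)$, and $\mu(t,\cdot)$ is the density at time $t$ of the solution of $dX=-\half\sigma^2dt+\sigma\,dW$, $X_0=0$. The running cost is $f(\beta)-g(y)\beta$.

\begin{assumption}\label{ass}
The following conditions hold throughout.
\begin{enumerate}
\item[(i)] $b,c\in C_b^\infty(\R^d,\R^d)$, $g\in C_b^\infty(\R^d)$ and $\sigma^2\in C_b^\infty([0,T]\times\R)$, with
\[
\sup|c|^2<\beta_-<\inf\sigma^2\le\sup\sigma^2<\beta_+<\infty.
\]
\item[(ii)] The function $f$ is smooth with $f''>0$ on $(\beta_-,\beta_+)$, tends to $+\infty$ at both ends, and equals $+\infty$ elsewhere. For some $p\in(1,2)$ with $(d-1)p\le d$, its convex conjugate $H$ satisfies
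\[
C^{-1}(1+|w|)^{-p}\le H''(w)\le C(1+|w|)^{-p},\qquad w\in\R.
\]
\end{enumerate}
\end{assumption}

For example, (ii) holds with $p=(\ell+2)/(\ell+1)$ for
\begin{equation}\label{eq:barrier}
f_\ell(\beta)=(\beta-\beta_-)^{-\ell}+(\beta_+-\beta)^{-\ell},\qquad \ell>0,\quad \ell\ge d-2.
\end{equation}
The function $H'=(f')^{-1}$ increases from $\beta_-$ to $\beta_+$. Since $\sigma^2$ stays away from these limits, there are $C_1,\eta>0$ with the following property. If a random variable $\varpi$ satisfies $\E H'(\varpi)=\sigma^2(t,x)$ or $\E[1/H'(\varpi)]=\sigma^{-2}(t,x)$ for some $(t,x)$, then
\begin{equation}\label{eq:tails}
\operatorname{Prob}(\varpi\le C_1)\ge\eta,\qquad \operatorname{Prob}(\varpi\ge-C_1)\ge\eta.
\end{equation}
We use the bounded metric $\sd(w,w')=\min(1,|\operatorname{arsinh}w-\operatorname{arsinh}w'|)$. It satisfies
\begin{equation}\label{eq:metric}
C^{-1}|H'(w)-H'(w')|\le \sd(w,w')\le C\frac{|w-w'|}{1+|w|+|w'|}.
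\end{equation}

Define the operators
\[
D=\half(\dxx-\dx),\qquad A=c\cdot\nabla_y\dx+\half\Delta_y+b\cdot\nabla_y,\qquad L_a=\dt+aD+A,
\]
where $a(t,z)$ takes values in the band. The operator $L_a$ is uniformly parabolic. The formal adjoints of $D$ and $A$ are $D^*$ and $A^*$, and $\nabla$ is the gradient in $z$.

Let $Q_r(t_0,z_0)=\{|t-t_0|<r^2,\ |z-z_0|_\infty<r\}$. When the centre is understood, $(F)_r$ is the mean of $F$ on $Q_r$, and
\[
\norm{F}_{s,r}=(|F|^s)_r^{1/s},\qquad \osc_rF=\norm{F-(F)_r}_{2,r}.
\]
H\"older spaces refer to the parabolic distance, and $W^{1,2}_s$ is the parabolic Sobolev space. The letter $J$ denotes a compact subinterval of $(0,T)$, and $B(z)$ is the unit cube centred at $z$. A bound holds \emph{uniformly locally} if, for each $J$, it holds on $J\times B(z)$ uniformly in $z$. Cylinders are centred at times in $J$ and have radius at most a small number $r_0(J)$.

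Constants $C$ may depend on the data and on the compact set under consideration. The letter $\gamma$ denotes a small positive exponent that may decrease from line to line. We fix $s\in(2,s_1)$, where $s_1$ is given by Lemma~\ref{A:Ls}. The classical interior estimates of De Giorgi--Nash--Moser, Krylov--Safonov, Evans--Krylov and Schauder are used freely (see Lieberman, 1996).

\section{Main results}

\subsection{Formulations}

Let $\cP(\mu)$ be the set of $\bP\in\cP$ under which $X_t$ has density $\mu(t,\cdot)$ for all $t\in(0,T]$.

\begin{problem}\label{prob}
Find
\[
\cV=\inf_{\bP\in\cP(\mu)}\cJ(\bP),\qquad
\cJ(\bP)=\E^\bP\int_0^T\big(f(\beta_t)-g(Y_t)\beta_t\big)\,dt.
\]
\end{problem}

The choice $\beta_t=\sigma^2(t,X_t)$ shows that $\cV$ is finite.

\begin{theorem}\label{thm:main}
Problem~\ref{prob} has a unique solution $\bP^*$. There are $C^\infty$ functions $\lambda$ on $(0,T)\times\R$ and $\phi,\rho,\beta^*$ on $(0,T)\times\R^{1+d}$ such that
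\begin{align}
&\dt\phi+A\phi+H(g+D\phi)+\lambda(t,x)=0, &&\beta^*=H'(g+D\phi),\label{eq:HJB}\\
&\dt\rho=D^*(\beta^*\rho)+A^*\rho, &&\int_{\R^d}\rho\,dy=\mu,\nonumber
\end{align}
and the following statements hold.
\begin{enumerate}
\item[(i)] $\bP^*$ is the only element of $\cP$ with $\beta_t=\beta^*(t,Z_t)$, and $\rho(t,\cdot)$ is the density of $Z_t$ under $\bP^*$.
\item[(ii)] If $\cK\subset(0,T)\times\R$ is compact, then on $\cK\times\R^d$ the function $\beta^*$ stays away from $\beta_\pm$ and has bounded derivatives of all orders.
\item[(iii)] Among smooth pairs $(\phi,\lambda)$ satisfying \eqref{eq:HJB} with this $\beta^*$, the function $\lambda$ is unique up to a term $a_0(t)+a_1(t)e^x$.
\item[(iv)] For every $\bP\in\cP(\mu)$,
\begin{equation}\label{eq:growth}
\E^\bP\int_0^T|\beta_t-\beta^*(t,Z_t)|^2\,dt\le C\big(\cJ(\bP)-\cV\big).
\end{equation}
\end{enumerate}
\end{theorem}

Next, let $(\tau_i,K_i)_{i\ge1}$ be dense in $(0,T]\times(0,\infty)$. The problem of Guo et al.\ (2022), for our cost, is the following.

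\begin{problem}\label{prob:finite}
Find the infimum $\cV_N$ of $\cJ$ over all $\bP\in\cP$ such that
\[
\E^\bP(K_i-e^{X_{\tau_i}})^+=\int(K_i-e^x)^+\mu(\tau_i,x)\,dx,\qquad i=1,\dots,N.
\]
\end{problem}

\begin{theorem}\label{thm:limit}
Let $\bP^N$ solve Problem~\ref{prob:finite}. Then $\cV_N\uparrow\cV$, $\bP^N\to\bP^*$ weakly, and
\[
\E^{\bP^N}\int_0^T|\beta_t-\beta^*(t,Z_t)|^2\,dt\longrightarrow0.
\]
\end{theorem}

The proofs are completed in Section~\ref{sec:classical}.

\subsection{Duality}

Since the characteristics are bounded, the laws of $(Z,\langle X\rangle)$ are tight and the martingale properties defining $\cP$ pass to the limit. Hence $\cP$ is convex and weakly compact. The functional $\cJ$ is convex, and it is lower semi-continuous by the convexity of $f$ (cf.\ Tan and Touzi, 2013). Both problems therefore have minimisers.

For $\bP\in\cP$, define the occupation measure $\rho$ and the \emph{flux} $m$ by
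\[
\int F\rho=\E^\bP\int_0^TF(t,Z_t)\,dt,\qquad \int Fm=\E^\bP\int_0^T\beta_tF(t,Z_t)\,dt.
\]
Then $m=\beta\rho$ for a function $\beta(t,z)$ with values in the band, and It\^o's formula gives
\begin{equation}\label{eq:FP}
\dt\rho=D^*m+A^*\rho.
\end{equation}
Let $\psi$ be the convolution in $x$ of $\rho$ with $2(1-e^{-x})^+$, which is a fundamental solution of $D^*$. The coefficients of $A$ do not depend on $x$, so $\psi$ satisfies a Dupire equation:
\begin{equation}\label{eq:psi}
D^*\psi=\rho,\qquad \dt\psi-A^*\psi=m=\beta D^*\psi.
\end{equation}

\begin{lemma}\label{lem:density}
For every $\bP\in\cP$, the measure $\rho$ has a density that is positive almost everywhere, and
\begin{equation}\label{eq:gauss}
\norm{\psi}_{W^{1,2}_s(J\times B(z))}\le Ce^{-|y|^2/C},\qquad
\norm{\rho}_{L^s(J\times B(z))}\le Ce^{-|z|^2/C}.
\end{equation}
\end{lemma}

\begin{proof}
The function $\psi$ is nonnegative and at most twice the density of $Y_t$. Thus $\psi\le Ce^{-|y|^2/C}$ for $t\in J$. Mollify in $x$ only. Then $\rho_\varepsilon$ and $m_\varepsilon$ are locally bounded and
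\[
(-\dt+\beta_+D^*+A^*)\psi_\varepsilon=\beta_+\rho_\varepsilon-m_\varepsilon,
\]
so $\psi_\varepsilon$ is locally in $W^{1,2}_{s_1}$. It also solves \eqref{eq:psi} with the coefficient $m_\varepsilon/\rho_\varepsilon$, which lies in the band. Lemma~\ref{A:Ls}(i), with time reversed, gives the first bound with exponent $s_1$, uniformly in $\varepsilon$. The second follows by interpolating between $L^{s_1}$ and $L^1$, since $Z$ has Gaussian tails.

Suppose that $\rho=0$ on a compact set $S\subset(0,T')\times\R^{1+d}$ of positive measure, where $T'<T$. Choose $a_n\in C_b^\infty$ with values in the band and $a_n\to\beta$ a.e. Choose smooth $e_n\to\mathbf 1_S$ a.e., with $0\le e_n\le1$ and a common compact support in $(0,T')\times\R^{1+d}$. Solve $L_{a_n}v_n=-e_n$ for $t<T'$, with $v_n(T')=0$.

The functions $v_n\ge0$ are bounded, equi-H\"older, and uniformly locally bounded in $W^{1,2}_2$. A subsequential limit $v$ solves $L_\beta v=-\mathbf 1_S$, so it is positive somewhere in $\{t>0\}$. The weak Harnack inequality for $v_n$ then gives $v(0,0)>0$. On the other hand, by It\^o's formula and \eqref{eq:gauss},
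\[
\E^\bP v_n(\varepsilon,Z_\varepsilon)=\int_{\varepsilon<t<T'}\rho\,\big(e_n+(a_n-\beta)Dv_n\big)\longrightarrow0.
\]
Letting $\varepsilon\to0$ gives $v(0,0)=0$, a contradiction.
\end{proof}

For $\lambda\in C_c^\infty((0,T)\times\R)$, let $\phi_\lambda$ solve the first equation in \eqref{eq:HJB} with $\phi_\lambda(T)=0$. The equation is convex and uniformly parabolic, so $\phi_\lambda$ is smooth with bounded derivatives. Put $w_\lambda=g+D\phi_\lambda$. For $\bP\in\cP$, It\^o's formula and the strong convexity of $f$ give
\begin{equation}\label{eq:gap}
\begin{split}
\cJ(\bP)-\E^\bP\!\int_0^T\!\lambda(t,X_t)\,dt+\phi_\lambda(0,0)
&=\E^\bP\!\int_0^T\!\big(f(\beta_t)+H(w_\lambda)-\beta_tw_\lambda\big)\,dt\\
&\ge C^{-1}\E^\bP\!\int_0^T\!|\beta_t-H'(w_\lambda)|^2\,dt.
\end{split}
\end{equation}
These expressions vanish for the feedback $\beta_t=H'(w_\lambda(t,Z_t))$. The minimax theorem therefore yields
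\begin{equation}\label{eq:dual}
\cV=\sup_\lambda\cD(\lambda),\qquad \cD(\lambda)=\int\lambda\mu-\phi_\lambda(0,0).
\end{equation}

\begin{definition}
A family of functions $v$ is \emph{controlled} if, with common constants and for each $J$:
\begin{itemize}
\item $v$ and $\dx v$ are bounded in $C^\gamma(J\times\R^{1+d})$;
\item $v$ is uniformly locally bounded in $W^{1,2}_s$;
\item $\norm{\dxx v}_{2,r}\le Cr^{\gamma-1}$ on all cylinders.
\end{itemize}
\end{definition}

For $k\in\R^d$, write $F^k(t,x,y)=F(t,x,y+k)$. Fix a probability density $\chi\in C_c^\infty(\R^d)$. From now on, $\rho,m,\beta,\psi$ belong to a fixed minimiser $\bP^*$ of Problem~\ref{prob}. Integrating \eqref{eq:FP} in $y$ gives $D^*(\int m\,dy-\sigma^2\mu)=0$. The kernel of $D^*$ contains no nonzero integrable function, so
\begin{equation}\label{eq:constraint}
\int\rho\,dy=\mu,\qquad\int m\,dy=\sigma^2\mu.
\end{equation}

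\begin{proposition}[Weak dual solution]\label{prop:weak}
There are functions $u(t,x,y)$, $\kappa(t,x)$ and $q(t,x)$ such that, almost everywhere,
\begin{equation}\label{eq:weak}
\beta=H'(w),\qquad w=g+\kappa+Du,\qquad (\dt+A)u+H(w)=q.
\end{equation}
The function $u$ is bounded, is uniformly locally in $W^{1,2}_s$, and satisfies $\int u\chi\,dy=0$. The functions $\nabla_yu$ and $u^k-u$, $k\in\R^d$, form a controlled family. Inequality \eqref{eq:growth} holds with $\beta^*=H'(w)$. Moreover, uniformly for small $|h|$,
\begin{equation}\label{eq:moments}
\int_{J\times\R^{1+d}}\rho(t,z)|Du(t+h,z)|^p+\int_{J\times\R}\mu\,(|\kappa|^p+|q|)\le C.
\end{equation}
\end{proposition}

\begin{proof}
Let $\lambda_n$ be a maximising sequence in \eqref{eq:dual}, with associated $\phi_n$ and $w_n$. By \eqref{eq:gap}, along a subsequence, $H'(w_n(t,Z_t))\to\beta_t$ a.e.\ for $dt\otimes d\bP^*$. Since the cost is finite, $\beta_t\in(\beta_-,\beta_+)$. Lemma~\ref{lem:density} now shows that $w_n$ converges Lebesgue-a.e.\ to a finite function $w$, with $\beta=H'(w)$. Passing to the limit in \eqref{eq:gap} for any $\bP\in\cP(\mu)$ gives \eqref{eq:growth}.

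Put $u_n=\phi_n-\int\phi_n\chi\,dy=-\int(\phi_n^k-\phi_n)\chi(y+k)\,dk$. By Lemma~\ref{A:control}, a subsequence converges locally uniformly, and weakly in $W^{1,2}_{s,\rm loc}$, to a function $u$ with the stated bounds. The functions $w_n-g-Du_n$ and $(\dt+A)u_n+H(w_n)$ do not depend on $y$. Subtract their values at two points $y,y'$, and recall that weak and a.e.\ limits agree. It follows that $w-g-Du$ and $(\dt+A)u+H(w)$ do not depend on $y$. This is \eqref{eq:weak}.

To prove \eqref{eq:moments}, let $F=Du(\cdot+h,\cdot)$. Both $F$ and $\nabla_yF$ are uniformly locally in $L^2$. Our assumption on $p$ implies $H^1\subset L^{2p/(2-p)}$ on a unit cube of $\R^d$. On that cube,
\[
\int\rho|F|^p\,dy\le\norm{\rho}_{L^{2/p}_y}\norm{F}_{L_y^{2p/(2-p)}}^p
\le C\mu^{p-1}\norm{\rho}_{L^2_y}^{2-p}\norm{F}_{H^1_y}^p.
\]
Apply H\"older's inequality in $(t,x)$ and sum over cubes using \eqref{eq:gauss}. This bounds the first term.

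By \eqref{eq:constraint}, we may apply \eqref{eq:tails} to $w(t,x,\cdot)$ under the probability $\rho\,dy/\mu$. This gives
\[
\mu|\kappa|^p\le C\int\rho\,(1+|Du|^p)\,dy.
\]
Finally, $|q-H(\kappa)|\le C\int\chi\,(1+|\dt u|+|Au|+|Du|)\,dy$. The right-hand side is uniformly locally in $L^2$, and $\mu$ has Gaussian decay.
\end{proof}

\subsection{Regularity in time}

In this subsection, $F^h(t,z)=F(t+h,z)$ and $\delta F=F^h-F$. The important point in the next result is that the exponent exceeds $3/2$.

\begin{proposition}\label{prop:time}
For small $|h|$, we have $\displaystyle\int_{J\times\R^{1+d}}\rho\,\sd(w^h,w)^2\le C|h|^{3/2+\gamma}$.
\end{proposition}

\begin{proof}
All time intervals below lie in a fixed compact subinterval of $(0,T)$. Let $h>0$ and $\Sigma_h=\{|x|^2\le C_0\log(1/h)\}$. By \eqref{eq:gauss}, we can choose $C_0$ with the following property. The integral outside $\Sigma_h$ of a time translate of $\rho$, multiplied by a function bounded uniformly locally in $L^2$, is $O(h^2)$.

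On $\Sigma_h$ we have $\mu\ge C^{-1}h^C$, so Lemma~\ref{A:mu} gives
\begin{equation}\label{eq:muh}
|\dt\mu|+|\dt^2\mu|\le Ch^{-1/8}\mu.
\end{equation}
In particular, on $\Sigma_h$ the values of $\mu$ at times at most $2h$ apart are comparable. Define
\[
E_J(h)=\int_{\{t\in J\}\cap\Sigma_h}(\rho+\rho^h)\frac{|\delta w|^2}{(1+|w|+|w^h|)^p}.
\]
By \eqref{eq:metric}, it suffices to prove $E_J(h)\le Ch^{3/2+\gamma}$ for every $J$. The weight $\rho^h$ takes care of negative shifts.

\medskip\noindent\textbf{Step 1.} We have the pointwise identity
\[
\delta m\,\delta w-\delta\rho\,\delta H(w)
=\rho\big(\delta H(w)-H'(w)\delta w\big)+\rho^h\big(H'(w^h)\delta w-\delta H(w)\big).
\]
By the lower bound on $H''$, the right-hand side dominates a multiple of the integrand of $E_J(h)$. By \eqref{eq:weak}, the left-hand side equals
\begin{equation}\label{eq:split}
\big[\delta m\,\delta\kappa-\delta\rho\,\delta q\big]+\big[\delta m\,D\delta u+\delta\rho\,(\dt+A)\delta u\big].
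\end{equation}
Multiply by a cutoff $\zeta(t)\ge0$ equal to $1$ on $J$, and integrate over $\Sigma_h$.

By \eqref{eq:constraint}, the first bracket gives $\int_{\Sigma_h}\zeta\,(\delta(\sigma^2\mu)\delta\kappa-\delta\mu\,\delta q)\,dt\,dx$. Move the differences from $\kappa$ and $q$ to the other factors. By \eqref{eq:muh} and \eqref{eq:moments}, the result is $O(h^{15/8})$.

The integral of the second bracket can be extended to the whole space at a cost $O(h^2)$. We then test \eqref{eq:FP} and its translate with $\zeta\delta u$, which is allowed by \eqref{eq:gauss}. This gives
\begin{equation}\label{eq:EI}
E_J(h)\le Ch^{15/8}+C|I|,\qquad I=\int\zeta'\,\delta\rho\,\delta u.
\end{equation}

\medskip\noindent\textbf{Step 2.} Since $\delta u=O(h)$ uniformly locally in $L^2$, we obtain $E_J(h)\le Ch$. Hence $\rho\,\delta\beta=O(h^{1/2})$ in $L^1(J\times\R^{1+d})$. Interpolation with $L^s$ gives $\rho\,\delta\beta=O(h^\gamma)$ in $L^2$. Now
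\[
(\dt-\beta^hD^*-A^*)\delta\psi=\rho\,\delta\beta,
\]
and $\delta\psi=O(h)$ uniformly locally in $L^2$. By Lemma~\ref{A:Ls}(i), $\delta\rho=D^*\delta\psi=O(h^\gamma)$ uniformly locally in $L^2$. Taking the geometric mean with \eqref{eq:gauss}, we get
\begin{equation}\label{eq:rhotime}
\sum_{z\in\mathbb Z^{1+d}}\norm{\delta\rho}_{L^2(J\times B(z))}\le Ch^\gamma.
\end{equation}

\medskip\noindent\textbf{Step 3.} By \eqref{eq:FP},
\[
I=\int_0^h\big(I_1(h')+I_2(h')\big)\,dh',\qquad
I_1=\int\zeta'm^{h'}D\delta u,\qquad I_2=\int\zeta'\rho^{h'}\delta(Au).
\]
Restrict $I_1$ to $\Sigma_h$, at a cost $O(h^2)$, and write
\[
D\delta u=(w^h-w^{h'})+(w^{h'}-w)-\delta\kappa.
\]
As in Step 1, the term $\delta\kappa$ contributes $O(h^{7/8})$. By \eqref{eq:moments} and the comparability of the translates of $\mu$,
\[
\int_{\Sigma_h}|\zeta'|\,\rho^{h'}(1+|w|+|w^{h'}|+|w^h|)^p\le C.
\]
Let $J'$ be a compact interval whose interior contains the support of $\zeta$. The set $\Sigma_h$ grows as $h$ decreases, so the Cauchy--Schwarz inequality gives
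\[
|I_1|\le Ch^{7/8}+C\sup_{0<h''\le h}E_{J'}(h'')^{1/2}.
\]

The function $Au$ involves only $\nabla_yu$ and its first spatial derivatives. Uniformly locally, $\delta\nabla_yu$ is $O(h)$ in $L^2$ and its second spatial derivatives are $O(1)$ in $L^2$. By interpolation, $\delta(Au)=O(h^{1/2})$ in the same sense.

Split $\zeta'\rho^{h'}$ into its mollification in time at scale $\varepsilon=h^{1/4}$ and a remainder. By \eqref{eq:rhotime}, the remainder contributes $O(\varepsilon^\gamma h^{1/2})$ to $I_2$. The mollified part contributes $O(h/\varepsilon)$, after moving the difference onto it. Thus $|I_2|\le Ch^{1/2+\gamma}$, and \eqref{eq:EI} becomes
\[
E_J(h)\le Ch^{3/2+\gamma}+Ch\sup_{0<h''\le h}E_{J'}(h'')^{1/2}.
\]
Starting from Step 2, one application gives the exponent $3/2$ on every interval. A second gives $\min(3/2+\gamma,7/4)$.
\end{proof}

\subsection{Continuity of the flux}

Fix $(t_0,x_0)\in J\times\R$. For $y_0\in\R^d$ and a weight $F\ge0$, let $\omega_r(y_0;F)$ be the mean of
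\[
F(t,x,y)\,\sd\big(w(t,x,y),w(t',x,y')\big)
\]
over all pairs $(t,x,y),(t',x',y')$ in $Q_r(t_0,x_0,y_0)$. It measures how far $w$ is from a function of $x$ alone.

\begin{proposition}\label{prop:flux}
The flux has a version such that
\begin{equation}\label{eq:flux}
\norm{m(t,x,\cdot+k)-m(t_0,x_0,\cdot)}_{L^1(\R^d)}\le Cr^\gamma
\qquad\text{for }(t,x,k)\in Q_r(t_0,x_0,0).
\end{equation}
Moreover, for each $(t_0,x_0)$ there is a measurable function $K:\R^d\to[1,\infty]$ with
\begin{equation}\label{eq:K}
\int m(t_0,x_0,y)K(y)\,dy\le C,\qquad \omega_r(y;1)\le K(y)r^\gamma\quad(r\le r_0).
\end{equation}
The constants do not depend on $(t_0,x_0)\in J\times\R$.
\end{proposition}

\begin{proof}
\textbf{Step 1.} Insert the point $(t',x,y)$ in the definition of $\omega_r(y_0;\rho)$, and call $e_r(y_0)$ the term containing the time increment. Since $\mu$ is bounded, the Cauchy--Schwarz inequality and Proposition~\ref{prop:time} give
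\[
\int e_r(y_0)\,dy_0\le C\big(r^{-3}(r^2)^{3/2+\gamma}\big)^{1/2}=Cr^\gamma.
\]
By the Poincar\'e inequality in $y$, the other term is at most $Cr\norm{\rho}_{2,r}\norm{\nabla_yw}_{2,r}$. We have $\nabla_yw=\nabla g+D\nabla_yu$, and $\nabla_yu$ is controlled. Therefore
\begin{equation}\label{eq:omega}
\omega_r(y_0;\rho)\le e_r(y_0)+Cr^\gamma\norm{\rho}_{2,r}.
\end{equation}

\medskip\noindent\textbf{Step 2.} For a suitable $(t',y')$, the function $\bar a(x)=\beta(t',x,y')$ satisfies
\[
\norm{(\beta-\bar a)D^*\psi}_{1,r}\le C\omega_r(y_0;\rho).
\]
Apply Lemma~\ref{A:decay} to \eqref{eq:psi}. With $U=(\psi,\nabla\psi,\dt\psi,\nabla\nabla_y\psi)$ and $r_j=\theta^jr_0$, set
\[
\Phi_j=\int\osc_{r_j}U\,dy_0,\qquad N_j=\int|(U)_{r_j}|\,dy_0.
\]
These are bounded for $j=0$ by \eqref{eq:gauss}. Equation \eqref{eq:psi} gives $\rho\le C|U|$. Integrating \eqref{eq:decay} in $y_0$, and using \eqref{eq:omega} and H\"older's inequality, we find
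\[
\Phi_{j+1}\le\half\Phi_j+Cr_j^\gamma(1+\Phi_j+N_j),\qquad N_{j+1}\le N_j+C\Phi_j.
\]
By Lemma~\ref{A:iteration}, $N_j\le C$ and $\Phi_j\le Cr_j^\gamma$. The flux $m=\dt\psi-A^*\psi$ is a linear combination of the components of $U$ with smooth coefficients. Hence
\begin{equation}\label{eq:campanato}
\int\osc_rm\,dy_0\le Cr^\gamma,\qquad\int\norm{\rho}_{2,r}\,dy_0\le C.
\end{equation}

\medskip\noindent\textbf{Step 3.} Regard $(m)_r$ as a function of $y_0$. By \eqref{eq:campanato} and a dyadic sum, it converges in $L^1(\R^d)$ at rate $r^\gamma$, uniformly in $(t_0,x_0)$. The limit is a version of $m$. To obtain \eqref{eq:flux}, compare the means on $Q_r(t,x,y_0+k)$ and $Q_r(t_0,x_0,y_0)$ with the mean on $Q_{2r}(t_0,x_0,y_0)$, which contains both cylinders.

Since $\sd\le1$, estimates \eqref{eq:flux}, \eqref{eq:omega} and \eqref{eq:campanato} give
\[
\int m(t_0,x_0,y_0)\,\omega_r(y_0;1)\,dy_0\le Cr^\gamma+\int\omega_r(y_0;m)\,dy_0\le Cr^\gamma.
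\]
With this value of $\gamma$, take $K(y)=1+C\sum_jr_j^{-\gamma/2}\omega_{r_j}(y;1)$. Then \eqref{eq:K} holds with exponent $\gamma/2$.
\end{proof}

\subsection{Continuity of the optimal variance}

\begin{proposition}\label{prop:holder}
For every compact $\cK\subset(0,T)\times\R$, the function $w$ is bounded and H\"older continuous on $\cK\times\R^d$.
\end{proposition}

\begin{proof}
Fix $(t_0,x_0)$ in a compact neighbourhood of $\cK$. All constants will be uniform in this point. By continuity, $m(t_0,x_0,\cdot)$ has mass $(\sigma^2\mu)(t_0,x_0)\ge C^{-1}$. By \eqref{eq:K}, we can choose $y_0$ with $K(y_0)\le C$. All cylinders are centred at $(t_0,x_0,y_0)$.

\medskip\noindent\textbf{Step 1.} We first compare two values of the factor. For $k\in\R^d$, put
\[
v=u^k-u,\qquad \Pi_k=H(w^k)-H(w),\qquad K_k=K(y_0+k).
\]
By \eqref{eq:weak},
\begin{equation}\label{eq:difference}
(\dt+A)v+\Pi_k=e,\qquad e=-(c^k-c)\cdot\nabla_y\dx u^k-(b^k-b)\cdot\nabla_yu^k.
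\end{equation}
The function $e$ is bounded in $C^\gamma$, uniformly in $k$. Equivalently, $L_av=F$, where
\[
F=e-a(g^k-g),\qquad a=\mathsf a(w,w^k),\qquad \mathsf a(w,w')=\int_0^1H'(w+\iota(w'-w))\,d\iota.
\]

The function $\mathsf a$ is Lipschitz for $\sd$ in each variable. Indeed, it is bounded and symmetric, and $|\partial_w\mathsf a|\le C/(1+|w|)$. If $|w'-w|\le(1+|w|)/2$, the last bound follows from the upper bound on $H''$. Otherwise it follows from $|\partial_w\mathsf a|\le(\beta_+-\beta_-)/|w'-w|$.

Suppose that $K_k<\infty$. For a suitable $(t',y')$, the function $\bar a(x)=a(t',x,y')$ then satisfies $\norm{a-\bar a}_{1,r}\le C\min(1,K_kr^\gamma)$. After decreasing $\gamma$, the same bound holds for $\norm{a-\bar a}_{2,r}$, and for $\norm{F-\bar F}_{2,r}$ with some function $\bar F(x)$.

Use $\norm{(a-\bar a)Dv}_{1,r}\le\norm{a-\bar a}_{2,r}\norm{Dv}_{2,r}$ in Lemma~\ref{A:decay}, and apply Lemma~\ref{A:iteration} to the oscillations and means of $U=(v,\nabla v,\dt v,\nabla\nabla_yv)$. By \eqref{eq:difference}, we get $\osc_r\Pi_k\le CK_k^nr^\gamma$ for a fixed $n\ge1$. The means $(\Pi_k)_r$ therefore have a limit $\Pi_k^0$, which is measurable in $k$, and
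\begin{equation}\label{eq:Pi}
|\Pi_k^0|\le CK_k^n,\qquad\norm{\Pi_k-\Pi_k^0}_{2,r}\le CK_k^nr^\gamma.
\end{equation}

\medskip\noindent\textbf{Step 2.} We now use the calibration constraint. Let $\Xi=H(w)$ and $\Gamma=1/(H'\circ H^{-1})$. The function $\Gamma$ is Lipschitz, has a continuous negative derivative, and decreases from $1/\beta_-$ to $1/\beta_+$. Define the probability measures
\[
\pi_{t,z}(dk)=\frac{m(t,x,y+k)}{(\sigma^2\mu)(t,x)}\,dk,\qquad \pi=\pi_{t_0,x_0,y_0}.
\]
On $Q_r$, their distance in total variation is at most $Cr^\gamma$, by \eqref{eq:flux}. Also $\int K_k\,\pi(dk)\le C$. Since $\rho=m/H'(w)$, the constraint \eqref{eq:constraint} reads
\begin{equation}\label{eq:implicit}
\int\Gamma\big(\Xi(t,z)+\Pi_k(t,z)\big)\,\pi_{t,z}(dk)=\sigma^{-2}(t,x)\qquad\text{a.e.}
\end{equation}

Let $\Lambda(\xi)=\int\Gamma(\xi+\Pi_k^0)\,\pi(dk)$. By \eqref{eq:Pi}, $\pi(|\Pi_k^0|>R)\le CR^{-1/n}$. Hence the equation $\Lambda(\xi_0)=\sigma^{-2}(t_0,x_0)$ has a unique solution, $|\xi_0|\le C$, and $\Lambda'\le-C^{-1}$ on $[\xi_0-1,\xi_0+1]$. By \eqref{eq:implicit}, on $Q_r$,
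\[
\min(1,|\Xi-\xi_0|)\le C|\Lambda(\Xi)-\Lambda(\xi_0)|\le Cr^\gamma+C\int\min(1,|\Pi_k-\Pi_k^0|)\,\pi(dk).
\]
Since $\min(1,K_k^nr^\gamma)\le K_kr^{\gamma/n}$, Minkowski's inequality shows that the norm $\norm{\cdot}_{2,r}$ of the right-hand side is at most $Cr^{\gamma/n}$.

It remains to control large values of $\Xi$. Choose a constant $K_*$ with $\pi(K_k>K_*)\le\eta/4$, and take $r$ so small that the distance between $\pi_{t,z}$ and $\pi$ is at most $\eta/4$. By \eqref{eq:tails} and \eqref{eq:implicit}, each of the sets
\[
\{k:K_k\le K_*,\ \Xi+\Pi_k\le H(C_1)\},\qquad\{k:K_k\le K_*,\ \Xi+\Pi_k\ge H(-C_1)\}
\]
has $\pi$-measure at least $\eta/2$. Integrating over them gives
\[
|\Xi|\le C+C\int_{K_k\le K_*}|\Pi_k-\Pi_k^0|\,\pi(dk).
\]
Thus $\norm{(|\Xi|-C)^+}_{2,r}\le Cr^\gamma$. Combine the two estimates and recall that $H$ is bi-Lipschitz. With $w_0=H^{-1}(\xi_0)$, we obtain
\begin{equation}\label{eq:onepoint}
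|w_0|\le C,\qquad\norm{w-w_0}_{2,r}\le Cr^\gamma.
\end{equation}

\medskip\noindent\textbf{Step 3.} Finally, we transfer \eqref{eq:onepoint} to every value of the factor. Let $k$ be arbitrary. We have $w^k=w+g^k-g+Dv$, and the functions $\dx v$, $\nabla_yv$, $\nabla_y\dx v$ are bounded in $C^\gamma$. By \eqref{eq:difference} and \eqref{eq:onepoint}, there are constants $w_1,c_1$ such that
\[
\dt v+\half\Delta_yv+H(w_1+\half\dxx v)=c_1+F_1,\qquad\norm{F_1}_{2,r}\le Cr^\gamma.
\]
Apply Lemma~\ref{A:Ls}(ii) with $G(\cdot,\xi)=H(w_1+\half\dxx v+\xi)-H(w_1+\half\dxx v)$. It provides a solution $\tilde v\in W^{1,2}_2(Q_r)$ of the same equation without $F_1$, such that $\norm{\dxx(\tilde v-v)}_{2,r}\le Cr^\gamma$.

Lemma~\ref{A:Ls}(i), applied to difference quotients in $x$, shows that $\dx\tilde v$ is locally in $W^{1,2}_2$. Hence $W=\dxx\tilde v$ is a weak solution of
\[
\dt W+\half\Delta_yW+\half\dx\big(H'(w_1+\half W)\,\dx W\big)=0.
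\]
By the De Giorgi--Nash estimate, there is a fixed $\theta_1\in(0,1)$ with $\osc_{\theta_1r}W\le\half\osc_rW$. Consequently
\[
\osc_{\theta_1r}\dxx v\le\half\osc_r\dxx v+Cr^\gamma.
\]
Iteration gives $\osc_r\dxx v\le Cr^\gamma$, and so $\osc_rw^k\le Cr^\gamma$. The mean of $w^k$ at a fixed small scale is bounded, by \eqref{eq:onepoint} and the bounds on $v$. Since $y_0+k$ ranges over $\R^d$, Campanato's characterisation of H\"older spaces gives the result.
\end{proof}

\subsection{Classical solutions}\label{sec:classical}

\begin{proposition}\label{prop:smooth}
The functions $w$ and $\rho$ are smooth. All their derivatives are bounded on $\cK\times\R^d$, for every compact $\cK\subset(0,T)\times\R$.
\end{proposition}

\begin{proof}
Let $\mathcal C^\alpha$ be the parabolic H\"older--Zygmund space in the variables $(t,x)$. Say that $(R_\alpha)$ holds if, for every multi-index $i$ and every $n$, the functions $\partial_y^iw(\cdot,y)$ and $(1+|y|)^n\partial_y^i\rho(\cdot,y)$ are bounded in $\mathcal C^\alpha_{\rm loc}((0,T)\times\R)$, uniformly in $y$.

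\medskip\noindent\textbf{Step 1.} Differentiating \eqref{eq:weak} in $y$ shows that $V=\nabla_yu$ solves
\begin{equation}\label{eq:V}
L_\beta V_i=-\partial_{y_i}c\cdot\dx V-\partial_{y_i}b\cdot V-\beta\,\partial_{y_i}g.
\end{equation}
By Proposition~\ref{prop:holder}, the coefficients and the right-hand side are H\"older continuous. Schauder estimates give the same property for $\nabla_yw=\nabla g+DV$. Repeated differentiation in $y$ gives it for all $y$-derivatives of $w$, uniformly in $y$. We argue in the same way for \eqref{eq:psi}, using the decay in \eqref{eq:gauss}. This proves $(R_{\alpha_0})$ for some $\alpha_0\in(0,1/2)$.

\medskip\noindent\textbf{Step 2.} Assume $(R_\alpha)$ with $\alpha\ge\alpha_0$. Applying $D$ to \eqref{eq:weak} gives
\begin{equation}\label{eq:w}
\dt w+DH(w)+A(w-g)=\nu,
\end{equation}
where the distribution $\nu=\dt\kappa+Dq$ does not depend on $y$. Multiply $w,\rho,\nu$ by a cutoff in $(t,x)$ equal to $1$ near a compact set $\cK$, and fix $(t_0,x_0)\in\cK$.

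For $M\in C_c^\infty(\R^2\setminus\{0\})$, let $[M]F$ be the value at $(t_0,x_0)$ of the Fourier multiplier $M(4^{-j}\tau,2^{-j}\xi)$ applied to $F$. Write $\equiv$ for equality up to $O(2^{-j(\alpha+\alpha_0/2)})$ as $j\to\infty$. The errors below are uniform in $(t_0,x_0,y)$ and for $M$ in bounded sets of test functions. In relations involving $\rho$ or $m$, they also decay faster than any power of $|y|$. Terms created by the cutoff vanish near $\cK$ and are negligible.

Put
\[
\beta_y=\beta(t_0,x_0,y),\qquad h_y=(\rho H''(w))(t_0,x_0,y),\qquad P_y=i\tau-\half\beta_y\xi^2.
\]
By Lemma~\ref{A:linear},
\[
[M]H(w)\equiv\beta_y[M]w,\qquad[M]m\equiv\beta_y[M]\rho+h_y[M]w.
\]
Apply $4^{-j}[M]$ to \eqref{eq:w} and \eqref{eq:FP}. By $(R_\alpha)$, the spatial terms with at most one $x$-derivative contribute $O(2^{-j(\alpha+1)})$. Hence
\[
[P_yM]w\equiv4^{-j}[M]\nu,\qquad[\overline{P_y}M]\rho\equiv h_y[\half\xi^2M]w.
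\]
Since $P_y$ vanishes only at the origin, these relations can be solved:
\begin{equation}\label{eq:symbols}
[M]w\equiv4^{-j}\Big[\frac M{P_y}\Big]\nu,\qquad
[M]\rho\equiv4^{-j}\Big[\frac{h_y\xi^2M}{2|P_y|^2}\Big]\nu,\qquad
[M]m\equiv4^{-j}\Big[\frac{-ih_y\tau M}{|P_y|^2}\Big]\nu.
\end{equation}
Integrate the last two in $y$. The right-hand sides of \eqref{eq:constraint} are smooth, so
\[
4^{-j}[\xi^2SM]\nu\equiv0,\qquad4^{-j}[\tau SM]\nu\equiv0,\qquad\text{where }S(\tau,\xi)=\int\frac{h_y}{|P_y|^2}\,dy.
\]
We have $\int h_y\,dy\ge C^{-1}$, because $w$ is bounded and $\mu>0$. Thus $S$ is smooth and positive away from the origin, uniformly in $(t_0,x_0)$. Every $M$ can be written as
\[
M=\xi^2S\,\frac{\xi^2M}{S(\tau^2+\xi^4)}+\tau S\,\frac{\tau M}{S(\tau^2+\xi^4)}.
\]
It follows that $4^{-j}[M]\nu\equiv0$ for all $M$. By \eqref{eq:symbols}, $[M]w\equiv0$ and $[M]\rho\equiv0$.

The dyadic blocks of $w$ and $\rho$ are therefore $O(2^{-j(\alpha+\alpha_0/2)})$, while all their $y$-derivatives are $O(2^{-j\alpha})$. Interpolation in $y$ gives $(R_{\alpha+\alpha_0/4})$. By induction, $(R_\alpha)$ holds for every $\alpha$.
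\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\beta^*=H'(w)$. Statement (ii) follows from Proposition~\ref{prop:smooth}, and (iv) was proved in Proposition~\ref{prop:weak}.

The system \eqref{eq:V} now has smooth coefficients, so $\nabla_yu$ is smooth. Since $\int u\chi\,dy=0$, the function $u$ is smooth, and so are $\kappa$ and $q$ by \eqref{eq:weak}. Choose a smooth $\Psi(t,x)$ with $D\Psi=\kappa$. Then
\[
\phi=u+\Psi,\qquad\lambda=-q-\dt\Psi
\]
solve \eqref{eq:HJB}. For any other such pair, $g+D\phi=f'(\beta^*)=w$. Applying $D$ to the HJB equation shows that $-D\lambda$ equals the left-hand side of \eqref{eq:w}. This proves (iii).

Let $\bP\in\cP$ satisfy $\beta_t=\beta^*(t,Z_t)$. For $0<t<T$, the coefficients are continuous, bounded and uniformly elliptic. The martingale problem is thus well posed from every positive time (Stroock and Varadhan, 1979, Chapter 7). Fix $t_1\in(0,T)$ and $F\in C_b(\R^{1+d})$, and let $v(t,z)=\E_{t,z}F(Z_{t_1})$. By the Krylov--Safonov estimate, $v(\varepsilon,\cdot)$ is H\"older continuous uniformly in $\varepsilon\le t_1/2$. Hence
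\[
\E^\bP F(Z_{t_1})=\E^\bP v(\varepsilon,Z_\varepsilon)=v(\varepsilon,0)+o(1)\qquad\text{as }\varepsilon\to0.
\]
This determines the law of $Z_{t_1}$, and so the law of $Z$ on $[t_1,T]$. Letting $t_1\to0$ proves (i). By \eqref{eq:growth}, every minimiser satisfies $\beta_t=\beta^*(t,Z_t)$, so the minimiser is unique.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The sequence $\cV_N$ is nondecreasing and at most $\cV$. Any limit point of $(\bP^N)$ matches a dense set of put prices, so it belongs to $\cP(\mu)$. By lower semi-continuity, its cost is at most $\lim\cV_N$. It is therefore $\bP^*$, and $\cV_N\to\cV$.

Let $\lambda_n,w_n$ be as in the proof of Proposition~\ref{prop:weak}. By \eqref{eq:gap},
\[
\limsup_{N\to\infty}\E^{\bP^N}\int_0^T|\beta_t-H'(w_n)|^2\,dt\le C\big(\cV-\cD(\lambda_n)\big).
\]
Since $\beta^*$ is bounded and continuous, $\E^{\bP^N}\int_0^T|H'(w_n)-\beta^*|^2dt$ converges to the same expectation under $\bP^*$. Both bounds tend to zero as $n\to\infty$.
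\end{proof}

\section{LSV Calibration}

Let $\bar V\in C_b^\infty(\R^d)$ be the spot variance of a reference stochastic volatility model with factor $Y$. For $\varepsilon>0$ and $f_\ell$ as in \eqref{eq:barrier}, consider the cost
\begin{equation}\label{eq:cost}
(\beta-\bar V(y))^2+\varepsilon f_\ell(\beta).
\end{equation}
A term depending on $y$ alone has the same expectation under every $\bP\in\cP$. So \eqref{eq:cost} is covered by Assumption~\ref{ass}, with $f=\beta^2+\varepsilon f_\ell$ and $g=2\bar V$. If $\bar V$ stays in a compact subset of $(\beta_-,\beta_+)$, one may instead use
\[
f_\ell(\beta)-f_\ell(\bar V)-f_\ell'(\bar V)(\beta-\bar V),
\]
which vanishes exactly on the reference model and corresponds to $g=f_\ell'(\bar V)$.

In the Heston model with volatility of variance $\xi$ and correlation $\bar\eta$, the process $2\sqrt V/\xi$ has unit diffusion coefficient. Guo et al.\ (2022) fix the covariation $d\langle X,V\rangle=\bar\eta\xi V\,dt$, which becomes $c=\bar\eta\sqrt{\bar V}$ in this coordinate. We translate the coordinate so that it starts at zero. We keep the coefficients on a compact range of positive variances, and extend them so that $b,\bar V\in C_b^\infty$ and $\inf\bar V>0$. Call the result a \emph{truncated Heston model}.

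\begin{corollary}
Suppose that a truncated Heston model and a local variance $\sigma^2\in C_b^\infty$ satisfy $\bar\eta^2\sup\bar V<\inf\sigma^2$. Choose any $\beta_-$ strictly between these two numbers and any $\beta_+>\sup\sigma^2$. Then, for every $T$, there is a unique model in $\cP$ that matches all European prices up to $T$ and minimises the cost \eqref{eq:cost}. It is a diffusion with smooth coefficients for $0<t<T$, and it is the limit of the models calibrated to finitely many options.
\end{corollary}

\begin{proof}
Assumption~\ref{ass} holds, so Theorems~\ref{thm:main} and~\ref{thm:limit} apply.
\end{proof}

\begin{remark}
The optimal variance satisfies $f'(\beta^*)=g(y)+\kappa(t,x)+Du$. Thus $\kappa$ plays the role of a leverage function on the scale $f'$. The model does not reduce to a local volatility model unless $g$ is constant. Indeed, suppose that $\beta^*(t,\cdot,y)=\beta^*(t,\cdot,y')$ for some $t,y,y'$. Then the bounded function $v=u(t,\cdot,y)-u(t,\cdot,y')$ solves $Dv=g(y')-g(y)$ on $\R$, which forces $g(y)=g(y')$.
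\end{remark}

\begin{remark}
As a payoff in $S=e^x$, the function $\lambda$ has second derivative $2D\lambda/S^2$. This smooth density over strikes and maturities is the counterpart of the vector of multipliers in Problem~\ref{prob:finite}. The ambiguity in Theorem~\ref{thm:main}(iii) consists of cash and forward contracts.
\end{remark}

\appendix
\section{Appendix}

\subsection{Lemma \ref{A:Ls}}

Only one second order coefficient is rough, and this yields Sobolev estimates for any band. The passage to exponents above $2$ follows Meyers (1963).

\begin{lemma}\label{A:Ls}
There is $s_1>2$ such that the following statements hold for $r\le1$.
\begin{enumerate}
\item[(i)] Let $L$ be the sum of $\dt+\half a\dxx+\tilde c\cdot\nabla_y\dx+\half\Delta_y$ and of lower order terms with bounded measurable coefficients. Assume that $a$ is measurable with values in the band, and that $\tilde c(y)$ is Lipschitz with $|\tilde c|\le\sup|c|$. Then, for $s'\in[2,s_1]$ and $v\in W^{1,2}_{s'}(Q_r)$,
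\[
\big\lVert\,|\dt v|+|\nabla^2v|+r^{-1}|\nabla v|+r^{-2}|v|\,\big\rVert_{s',r/2}\le C\big(\norm{Lv}_{s',r}+r^{-2}\norm{v}_{2,r}\big).
\]
\item[(ii)] Let $|c_0|\le\sup|c|$. Let $G(t,z,\xi)$ be measurable, with $G(\cdot,0)=0$ and all difference quotients in $\xi$ in the band. For each $F\in L^2(Q_r)$, there is $v\in W^{1,2}_2(Q_r)$ with
\[
\dt v+G(\cdot,\half\dxx v)+c_0\cdot\nabla_y\dx v+\half\Delta_yv=F,\qquad
\norm{\dt v}_{2,r}+\norm{\nabla^2v}_{2,r}\le C\norm{F}_{2,r}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L^0=\dt+\half\beta_+\dxx+c_0\cdot\nabla_y\dx+\half\Delta_y$. For $(\xi,\xi')\in\R\times\R^d$,
\[
\beta_+\xi^2+2\xi\,c_0\cdot\xi'+|\xi'|^2\ge(\beta_+-|c_0|^2)\xi^2.
\]
By Plancherel's theorem, $\half\dxx(L^0)^{-1}$ has norm at most $(\beta_+-|c_0|^2)^{-1}$ on $L^2$. Since $|a-\beta_+|\le\beta_+-\beta_-<\beta_+-\sup|c|^2$, the operator $(a-\beta_+)\half\dxx(L^0)^{-1}$ is a strict contraction on $L^2$. By the Riesz--Thorin theorem and the parabolic Calder\'on--Zygmund bound on $L^4$, it remains so on $L^{s'}$ for $s'$ near $2$, uniformly in $c_0$.

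This gives the estimate in the whole space when $\tilde c$ is constant and there are no lower order terms. Statement (i) follows by freezing $\tilde c$, with the usual cutoff and interpolation argument.

For (ii), look for $v=(L^0)^{-1}(\mathbf 1_{Q_r}\varphi)$. By the same bound, the map $\varphi\mapsto F-G(\cdot,\half\dxx v)+\half\beta_+\dxx v$ is a strict contraction on $L^2(Q_r)$.
\end{proof}

\subsection{Lemma \ref{A:control}}

\begin{lemma}\label{A:control}
The functions $\nabla_y\phi_\lambda$ and $\phi_\lambda^k-\phi_\lambda$, for $\lambda\in C_c^\infty((0,T)\times\R)$ and $k\in\R^d$, are uniformly bounded on $[0,T]\times\R^{1+d}$ and form a controlled family.
\end{lemma}

\begin{proof}
Let $v$ be smooth with bounded derivatives and $L_av=F$. Then $\varphi=\dx v$ solves a uniformly parabolic equation in divergence form,
\[
\dt\varphi+\dx\big(\half a\,\dx\varphi-\half a\varphi+c\cdot\nabla_y\varphi\big)+\half\Delta_y\varphi+b\cdot\nabla_y\varphi=\dx F.
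\]
Use the maximum principle for $v$, and the $L^\infty$ bound for divergence form equations (Aronson and Serrin, 1967), rescaled, for $\varphi$. On an interval $[t_1-\tau,t_1]$ with $\tau\le1$, they give
\begin{equation}\label{eq:short}
\norm{v}_\infty+\norm{\dx v}_\infty\le C\big(\norm{v(t_1)}_\infty+\norm{\dx v(t_1)}_\infty\big)+C\sqrt\tau\,\norm{F}_\infty.
\end{equation}
The constants do not depend on the regularity of $a$.

Once $v,\dx v,F$ are bounded, $v$ is controlled. Indeed, $v$ is H\"older continuous by Krylov--Safonov, and $\varphi$ is so by De Giorgi--Nash. Lemma~\ref{A:Ls} gives the $W^{1,2}_s$ bound. Caccioppoli's inequality gives $\norm{\dx\varphi}_{2,r}\le C(1+r^{-1}\osc_{2r}\varphi)\le Cr^{\gamma-1}$.

Since $\lambda$ does not depend on $y$, the function $V=\nabla_y\phi_\lambda$ solves \eqref{eq:V}, with $H'(w_\lambda)$ in place of $\beta$ and $V(T)=0$. The right-hand side is at most $C(1+|V|+|\dx V|)$. For a small fixed $\tau$, the terms in $V$ can be absorbed in \eqref{eq:short}. Iterating over finitely many intervals bounds $V$ and $\dx V$, so $V$ is controlled.

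Finally, $v=\phi_\lambda^k-\phi_\lambda$ vanishes at $T$ and solves
\[
L_av=-(c^k-c)\cdot\dx V^k-(b^k-b)\cdot V^k-a(g^k-g),
\]
where $a$ is a difference quotient of $H$. The right-hand side is bounded uniformly in $\lambda$ and $k$, so the same argument applies.
\end{proof}

\subsection{Lemmas \ref{A:decay} and \ref{A:iteration}}

\begin{lemma}\label{A:decay}
There are $\theta,\vartheta\in(0,1)$ with the following property. Let $v\in W^{1,2}_s(Q_r)$ solve $L_av=F$ with $F$ bounded, and put
\[
U=(v,\nabla v,\dt v,\nabla\nabla_yv),\qquad M=\norm{U}_{2,r}+\norm{F}_\infty.
\]
Then $\norm{Dv}_{2,r}\le CM$. For any measurable $\bar a(x)$ with values in the band and any $\bar F(x)$,
\begin{equation}\label{eq:decay}
\osc_{\theta r}U\le\half\osc_rU+C\big(\norm{(a-\bar a)Dv}_{1,r}^\vartheta M^{1-\vartheta}+\norm{F-\bar F}_{2,r}+rM\big).
\end{equation}
The same holds for $-\dt+aD^*+A^*$, with $D^*$ in place of $D$.
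\end{lemma}

\begin{proof}
The equation gives $\norm{\dxx v}_{2,r}\le CM$. For each spatial derivative $\partial_i$, we have the parabolic Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\osc_r\partial_iv\le Cr\big(\norm{\nabla\partial_iv}_{2,r}+\norm{\dt v}_{2,r}\big).
\end{equation}
It follows from the spatial Poincar\'e inequality and the identity $\frac d{dt}\int\zeta\,\partial_iv\,dz=-\int\partial_i\zeta\,\dt v\,dz$ for a cutoff $\zeta(z)$. Thus $v$ and $\nabla v$ have oscillation $O(rM)$. Similarly, $v$ is within $O(r^2M)$, in the norm $\norm{\cdot}_{2,r}$, of an affine function of $z-z_0$ with coefficients $O(M)$. Subtracting this function and applying Lemma~\ref{A:Ls}(i) gives $\norm{Dv}_{s,r/2}\le CM$. By interpolation between $L^1$ and $L^s$,
\[
\norm{(a-\bar a)Dv}_{2,r/2}\le C\norm{(a-\bar a)Dv}_{1,r}^\vartheta M^{1-\vartheta}.
\]

Let $\bar L=\dt+\half\bar a(x)\dxx+c(y_0)\cdot\nabla_y\dx+\half\Delta_y$, where $y_0$ is the centre. In the lower order terms, freeze the smooth coefficients and replace $v,\nabla v$ by their means. We obtain $\bar Lv=F_0(x)+F_1$ on $Q_{r/2}$, where $\norm{F_1}_{2,r/2}$ is bounded by the last term of \eqref{eq:decay}. By Lemma~\ref{A:Ls}(ii), we can remove $F_1$ while changing $\dt v$ and $\nabla^2v$ by at most $C\norm{F_1}_{2,r/2}$. It therefore suffices to prove that a solution of $\bar Lv=F_0(x)$ satisfies
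\[
\osc_{\theta r}U^\circ\le C\theta^{1/2}\osc_{r/2}U^\circ,\qquad U^\circ=(\dt v,\nabla\nabla_yv),\quad\theta\le1/4,
\]
and then to take $\theta$ small.

By scaling, let $r=2$. Subtract a linear combination of $t$, $xy_i$ and $y_iy_j$ so that $U^\circ$ has mean zero on $Q_1$. This changes $F_0$ by a constant. Let $V$ be $\dt v$ or $\partial_{y_i}v-(\partial_{y_i}v)_1$. Then $\norm{V}_{2,1}\le C\norm{U^\circ}_{2,1}$ by \eqref{eq:poincare}.

After mollification in $(t,y)$, the function $V$ and all its $(t,y)$-derivatives solve $\bar LV=0$. By repeated use of Lemma~\ref{A:Ls}(i), all these derivatives have two $x$-derivatives in $L^2(Q_{3/4})$. By Sobolev embedding, $V$ and $\nabla V$ lie in $C^{1/2}(Q_{1/2})$, with norms at most $C\norm{U^\circ}_{2,1}$. This proves the claim.

For the forward operator, reflect $t$ and $x$. This replaces $c$ by $-c$ and changes only lower order terms with smooth coefficients, which were allowed for above.
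\end{proof}

\begin{lemma}\label{A:iteration}
Let $C_2,K\ge1$ and $0\le\varepsilon_j\le C_2\min(1,K\theta^{\gamma j})$. Suppose that $\Phi_j,N_j\ge0$, $\Phi_0+N_0\le C_2$, and
\[
\Phi_{j+1}\le\half\Phi_j+\varepsilon_j(1+\Phi_j+N_j),\qquad N_{j+1}\le N_j+C_2\Phi_j.
\]
Then $N_j\le CK^n$ and $\Phi_j\le CK^n\theta^{\gamma'j}$, where $C$, $n$ and $\gamma'>0$ do not depend on $K$.
\end{lemma}

\begin{proof}
The numbers $S_j=1+N_j+2C_2\Phi_j$ satisfy $S_{j+1}\le(1+2C_2\varepsilon_j)S_j$. Since $\sum_j\varepsilon_j\le C(1+\log K)$, we get $S_j\le CK^{n-1}$ for some $n$. Then $\Phi_{j+1}\le\half\Phi_j+CK^n\theta^{\gamma j}$, and the result follows.
\end{proof}

\subsection{Lemma \ref{A:mu}}

\begin{lemma}\label{A:mu}
On $J\times\R$, we have $C^{-1}e^{-Cx^2}\le\mu\le Ce^{-x^2/C}$, and $|\dt\mu|+|\dt^2\mu|\le C_\varepsilon\mu^{1-\varepsilon}$ for every $\varepsilon>0$.
\end{lemma}

\begin{proof}
The Gaussian bounds are those of Aronson (1968), and all derivatives of $\mu$ are bounded near $J\times\R$ by interior estimates. Fix $(t,x)$. By Harnack's inequality, $\mu\le C\mu(t,x)$ on $[t-2r^2,t-r^2]\times[x-r,x+r]$. On this set, the Taylor polynomial of $\mu$ at $(t,x)$ of parabolic degree less than $n$ is therefore bounded by $C_n(\mu(t,x)+r^n)$. Rescaling and using the equivalence of norms on polynomials, we get, for $n>4$,
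\[
r^2|\dt\mu(t,x)|+r^4|\dt^2\mu(t,x)|\le C_n\big(\mu(t,x)+r^n\big).
\]
Take $r$ to be a small multiple of $\mu(t,x)^{1/n}$, with $n>4/\varepsilon$.
\end{proof}

\subsection{Lemma \ref{A:linear}}

The last lemma is a pointwise form of the linearisation of Bony (1981). We use the notation of the proof of Proposition~\ref{prop:smooth}.

\begin{lemma}\label{A:linear}
Let $0<\alpha_0\le\min(\alpha,1/2)$, let $F\in\mathcal C^\alpha(\R^2,\R^n)$, and let $\Theta$ be smooth. Then
\[
[M]\Theta(F)=\nabla\Theta(F(t_0,x_0))\cdot[M]F+O(2^{-j(\alpha+\alpha_0/2)}),
\]
uniformly for $F$ and $M$ in bounded sets.
\end{lemma}

\begin{proof}
Let $F_l$ be the smooth truncation of $F$ to parabolic frequencies below $2^l$, where $l=(1-\varepsilon)j$. Then $F-F_l=O(2^{-l\alpha})$ and
\[
\Theta(F)=\Theta(F_l)+\nabla\Theta(F_l)\cdot(F-F_l)+O(2^{-2l\alpha}).
\]
The derivatives of $\Theta(F_l)$ of parabolic order $N$ are $O(2^{lN})$. Hence $[M]\Theta(F_l)=O(2^{-\varepsilon jN})$ for every $N$.

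The kernel of the multiplier is concentrated at scale $2^{-j}$. Replacing $\nabla\Theta(F_l)$ by $\nabla\Theta(F(t_0,x_0))$ in the second term therefore costs $O(2^{-l(\alpha+\alpha_0)})$. Finally, $[M]F_l=0$ for large $j$. Choose $\varepsilon$ so that $(1-\varepsilon)(\alpha+\alpha_0)\ge\alpha+\alpha_0/2$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abergel, F. and Tachet, R. (2010). A nonlinear partial integro-differential equation from mathematical finance. \emph{Discrete Contin. Dyn. Syst.}, 27:907--917.

Ambrosio, L. and Figalli, A. (2008). On the regularity of the pressure field of Brenier's weak solutions to incompressible Euler equations. \emph{Calc. Var. Partial Differential Equations}, 31:497--509.

Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 22:607--694.

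Aronson, D. G. and Serrin, J. (1967). Local behavior of solutions of quasilinear parabolic equations. \emph{Arch. Ration. Mech. Anal.}, 25:81--122.

Avellaneda, M., Friedman, C., Holmes, R. and Samperi, D. (1997). Calibrating volatility surfaces via relative-entropy minimization. \emph{Appl. Math. Finance}, 4:37--64.

Baradat, A. (2020). On the existence of a scalar pressure field in the Br\"odinger problem. \emph{SIAM J. Math. Anal.}, 52. arXiv:1803.06299.

Bony, J.-M. (1981). Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 14:209--246.

Brenier, Y. (1999). Minimal geodesics on groups of volume-preserving maps and generalized solutions of the Euler equations. \emph{Comm. Pure Appl. Math.}, 52:411--452.

Chassagneux, J.-F., Cr\'epey, S., Loeper, G. and Ruelland, J. (2026). Well-posedness of semimartingale optimal transport with partial marginal constraints for model calibration. arXiv:2611.17902.

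Chowdhury, I., Jakobsen, E. R. and Krupski, M. (2021). On fully nonlinear parabolic mean field games with nonlocal and local diffusions. arXiv:2104.06985.

Dong, H. (2012). Gradient estimates for parabolic and elliptic systems from linear laminates. \emph{Arch. Ration. Mech. Anal.}, 205:119--149.

Dupire, B. (1994). Pricing with a smile. \emph{Risk}, 7:18--20.

Guo, I., Loeper, G. and Wang, S. (2022). Calibration of local-stochastic volatility models by optimal transport. \emph{Math. Finance}, 32:46--77. arXiv:1906.06478.

Guyon, J. and Henry-Labord\`ere, P. (2012). Being particular about calibration. \emph{Risk}, 25(1).

Jourdain, B. and Zhou, A. (2020). Existence of a calibrated regime switching local volatility model. \emph{Math. Finance}, 30:501--546.

Lacker, D., Shkolnikov, M. and Zhang, J. (2020). Inverting the Markovian projection, with an application to local stochastic volatility models. \emph{Ann. Probab.}, 48:2189--2211.

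Lasry, J.-M. and Lions, P.-L. (2007). Mean field games. \emph{Jpn. J. Math.}, 2:229--260.

Lieberman, G. M. (1996). \emph{Second Order Parabolic Differential Equations}. World Scientific.

Meyers, N. G. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 17:189--206.

Mustapha, S. (2026). Well-posedness of calibrated stochastic volatility models via mutual information. arXiv:2612.49511.

Santambrogio, F. (2018). Regularity via duality in calculus of variations and degenerate elliptic PDEs. \emph{J. Math. Anal. Appl.}, 457:1649--1674.

Stroock, D. W. and Varadhan, S. R. S. (1979). \emph{Multidimensional Diffusion Processes}. Springer.

Tan, X. and Touzi, N. (2013). Optimal transportation under controlled stochastic dynamics. \emph{Ann. Probab.}, 41:3201--3240.

\endgroup
\end{document}
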